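# Anytime Fairness in Repeated Matching: A Sharp Threshold and the Exact Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

The same goods are matched to the same agents in every round. Let $\mathsf{OPT}(t)$ be the largest total value that $t$ rounds can secure for the worst-off agent. A single sequence of matchings cannot in general attain $\mathsf{OPT}(t)$ for all $t$, and the published general guarantee loses an additive term proportional to the number of goods and to the largest value. We determine how much extra time a multiplicative guarantee requires: the threshold is a factor of $e$. For every $\varepsilon\in(0,1]$, a deterministic polynomial-time algorithm finds one sequence that gives every agent $\Omega(\varepsilon)\cdot\mathsf{OPT}(t)$ within $(e+\varepsilon)t+O_\varepsilon(1)$ rounds, for all $t$ at once. With $e-\varepsilon$ in place of $e+\varepsilon$, no finite approximation factor is possible, regardless of running time. We also settle the complexity of exact anytime optimality. Deciding whether it is attainable is PSPACE-complete for a given horizon and EXPSPACE-complete for an infinite one, whereas it is always attainable when there are only two utility values.

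## 1 Introduction

Automated systems assign channels to devices, machines to users and shifts to workers over long periods. Participants judge such a system while it runs, and it may be stopped at any time. Its fairness guarantees should therefore hold throughout its operation.

Lim, Neoh and Teh (2025) formalized this requirement for *repeated matching* under the *maximin* objective. They call a sequence of matchings *anytime optimal* if, after every round $t$, its worst-off agent has the largest value achievable in $t$ rounds, denoted $\mathsf{OPT}(t)$. They showed that such a sequence need not exist and that deciding its existence is coNP-hard. They also gave an algorithm that guarantees $\mathsf{OPT}(t)-5m\,u_{\max}$ at every round, where $m$ is the number of goods and $u_{\max}$ is the largest value.

This additive guarantee says nothing during the first $5m$ rounds. It can say nothing for arbitrarily long when values have very different magnitudes. A multiplicative guarantee would avoid both problems. However, Lim et al. showed that a constant factor, even at one prescribed round, would give a constant-factor approximation for the *Santa Claus problem*.

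We study what becomes possible when the sequence is given more time, by comparing its performance at round $ct$ with $\mathsf{OPT}(t)$. We call $c$ the *slowdown*. How large must the slowdown be for one sequence to compete with all horizons at once?

### 1.1 Our Results

In Section 2, we define the model and collect our rounding tools.

In Section 3, we prove our main result: **constant-factor anytime fairness has a sharp threshold at slowdown $e$.** Below $e$, no finite factor is achievable, even if the agents share a ranking of the goods and each uses only two values. Above $e$, a deterministic polynomial-time algorithm achieves a constant factor for arbitrary valuations. The constants do not depend on the number of agents, the number of goods, the values or the horizon. We also observe that slowdown $8$ suffices to reach the full value $\mathsf{OPT}(t)$ in polynomial time.

In Section 4, we turn to exact anytime optimality. We strengthen coNP-hardness to PSPACE-completeness, and show that the infinite-horizon problem is EXPSPACE-complete. The latter therefore has no polynomial-time algorithm, without any complexity assumption. Both results hold with values in $\{0,\dots,10\}$.

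In Section 5, we show that anytime optimal sequences always exist for binary and bi-valued utilities. This answers, for these classes, a question left open by Lim et al.

### 1.2 Related Work

**Repeated matching and temporal fair division.** Caragiannis and Narang (2024) and Igarashi et al. (2024) study envy-based fairness in repeated settings. Adams and Segal-Halevi (2026) seek approximate proportionality after every round of a repeated assignment. Choi, Li and Teh (2026) show that deciding the existence of exact temporal maximin share allocations is NP-hard. Choi and Li (2026) and Amanatidis et al. (2026) allow goods to be postponed or buffered. These works use envy or individual shares as benchmarks. Our benchmark, that of Lim et al., is a global optimum whose underlying allocation may change completely from one horizon to the next.

**Santa Claus problem.** For general additive valuations, the configuration LP has a polynomial integrality gap (Bansal and Sviridenko, 2006), and the best published polynomial-time ratio is $n^{\varepsilon}$ (Chakrabarty et al., 2009). We use a weaker relaxation, the assignment LP of Bezáková and Dani (2005) with truncated values, together with the customary distinction between large and small goods.

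**Competing with all horizons.** Concatenating solutions for the horizons $1,2,4,\dots$ gives slowdown $4$. This is the standard way to make a contract algorithm interruptible (Russell and Zilberstein, 1991). Time is relaxed in a similar way for earliest arrival flows (Groß et al., 2012). In online bidding, a random offset improves $4$ to $e$ in expectation (Chrobak et al., 2008). We borrow the idea of offsets, but need a guarantee that holds with certainty for every agent and every horizon. Harmonic instances give lower bounds of $e$ for online problems such as speed scaling (Bansal et al., 2007). Our instance is also harmonic, but the bound applies to a planner with complete information.

## 2 Preliminaries

Write $[z]=\{1,\dots,z\}$. There is a set $N=[n]$ of agents and a set $G$ of $m\ge n$ goods.

**Matchings and valuations.** A *matching* is an injective map $M:N\to G$. Agent $i$ has a non-negative integer value $u_i(g)$ for good $g$. For a sequence $S=(M^1,M^2,\dots)$ of matchings, put
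$$v_i^t(S)=\sum_{s=1}^t u_i(M^s(i)),\qquad b^t(S)=\min_{i\in N}v_i^t(S),\qquad \mathsf{OPT}(t)=\max_S b^t(S).$$

**Instances.** An instance is a tuple $(N,G,T,\{u_i\}_{i\in N})$, with the values and the horizon $T$ written in binary. Algorithms output a list of matchings with multiplicities. A finite sequence is continued arbitrarily when necessary.

**Objective.** A sequence $S$ is *anytime optimal up to $T$* if $b^t(S)=\mathsf{OPT}(t)$ for all $t\in[T]$. A slowdown $c>0$ is *sufficient* if there are constants $K\ge1$ and $C\ge0$ such that every instance has a sequence $S$ with
$$b^{\lfloor ct+C\rfloor}(S)\ \ge\ \mathsf{OPT}(t)/K\qquad\text{for all }t\in[T].\tag{1}$$

### 2.1 Allocations and Rounding

An *allocation* is a non-negative matrix $x=(x_{ig})$ indexed by $N\times G$. Its *load* is its largest row or column sum. Any $t$ matchings add up to an integer allocation of load $t$. The converse follows from Kőnig's edge-colouring theorem; see Lemma 2.1 of Lim et al. (2025).

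**Lemma 2.1.** *Given an integer allocation $A$ of load at most $t\in\mathbb N$, one can find in polynomial time $t$ matchings that together give each agent $i$ at least $A_{ig}$ copies of each good $g$.*

A family of sets is *laminar* if any two members are nested or disjoint. The next lemma is a standard consequence of the integrality of network flows; see Budish et al. (2013). We write $x(F)=\sum_{f\in F}x_f$.

**Lemma 2.2.** *Given a non-negative rational vector $x$ and two laminar families on its coordinates, one can find in polynomial time an integer vector $A$ with $\lfloor x(F)\rfloor\le A(F)\le\lceil x(F)\rceil$ for every singleton $F$ and every $F$ in either family.*

Our last tool is a form of the rounding theorems of Beck and Fiala (1981) and Karp et al. (1987). Appendix A contains a proof.

**Lemma 2.3.** *For each $i\in N$, let $a_i$ be a random vector with an explicitly given finite rational distribution. Suppose that $a_i\ge0$ and $\|a_i\|_1\le\Delta$ always hold, where $\Delta>0$. One can choose in polynomial time a possible value $\hat a_i$ of each $a_i$ such that every coordinate of $\sum_i(\hat a_i-\mathbb E a_i)$ is at most $\Delta$.*

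## 3 Approximate Anytime Optimality

Our main result is the following.

**Theorem 3.1.** *No slowdown $c<e$ is sufficient. Every slowdown $c>e$ is sufficient, with $K=\max\{6,\lceil 44/(c-e)\rceil\}$, and a sequence satisfying (1) can be found in deterministic polynomial time.*

We prove the impossibility first and then give the algorithm.

### 3.1 Impossibility Result

We construct groups of agents with different deadlines. For each deadline, all groups due by then can be served on time. Doing so for an early deadline, however, uses goods that the later groups cannot replace.

**Theorem 3.2.** *For all $0<c<e$, $K\ge1$ and $C\ge0$, there is an instance in which no sequence satisfies (1). In this instance, each agent uses only two values, and all valuations are non-increasing along a common order of the goods.*

*Proof.* Let $H_q=\sum_{p=1}^q1/p$. Choose an integer $q$, then a multiple $D$ of $q!$, and then an integer $R\ge2$, such that
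$$(e-c)H_q\ge e+c+1,\qquad D>q+C(q+1),\qquad R>K(cD+C).$$
Set $T=D$. Put $\tau_p=D/p$ for $p\in[q]$, and $w_p=R^{q-p}$ for $0\le p\le q$.

For each $p\in[q]$, group $p$ consists of $n_p=\lfloor eD/(p+1)\rfloor$ agents. There are goods $g_0,\dots,g_q$, followed by $n$ further goods. An agent in group $p$ values $g_0,\dots,g_p$ at $w_0$; these are its *premium* goods. It values every other good at $w_p$.

We first show that
$$\mathsf{OPT}(\tau_j)\ge w_{j-1}\qquad\text{for all }j\in[q].\tag{2}$$
For $j\le l\le q$, the inequality $e\ln z\le z$ gives
$$\sum_{p=j}^{l}n_p\ \le\ eD\ln\frac{l+1}{j}\ \le\ (l+1)\tau_j .$$
A set of agents from groups $j,\dots,q$ whose largest group index is $l$ has $l+1$ premium goods between them. By Hall's theorem, we can therefore assign one premium good to every agent in groups $j,\dots,q$, using each good at most $\tau_j$ times. Lemma 2.1 realizes this assignment in $\tau_j$ rounds. These agents receive at least $w_0\ge w_{j-1}$. An agent in a group $p<j$ receives at least $w_p\ge w_{j-1}$ from any good. This proves (2).

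Suppose that $S$ satisfies (1), and put $s_j=\lfloor c\tau_j+C\rfloor$. If an agent in group $j$ has received no premium good by round $s_j$, its value at that round is
$$s_jw_j<Rw_j/K=w_{j-1}/K\le\mathsf{OPT}(\tau_j)/K.$$
Hence every agent in group $j$ receives a premium good by round $s_j$.

We count these assignments by good. For $l\ge1$, the good $g_l$ is premium only for groups $p\ge l$, and these have $s_p\le s_l$. So $g_l$ accounts for at most $s_l$ agents. Likewise, $g_0$ accounts for at most $s_1$. It follows that
$$eD(H_q-1)-q\ \le\ n\ \le\ s_1+\sum_{l=1}^q s_l\ \le\ cD(1+H_q)+C(q+1).$$
By the choice of $q$, this gives $D\le q+C(q+1)$, a contradiction. ∎

### 3.2 Approximation Algorithm

**Theorem 3.3.** *Given an instance and an integer $k\ge6$, Algorithm 1 finds a sequence $S$ such that, for every $t\in[T]$,*
$$b^s(S)\ge\frac{\mathsf{OPT}(t)}{k}\qquad\text{whenever}\qquad s\ \ge\ \Big(e+\frac{22}{k}\Big)t+3\big(k\log_2(4t)\big)^4 .$$
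*The algorithm is deterministic and runs in time polynomial in $k$ and the input size.*

To see why $e$ appears, suppose that goods are divisible. In round $s$, we could hand out a $1/s$ fraction of an optimal $s$-round allocation. The fractions used in rounds $t,\dots,\lfloor et\rfloor$ add up to at least $1$, and each of these allocations is worth at least $\mathsf{OPT}(t)$ to everyone.

With indivisible goods, an agent's entire value in this window may come from goods whose fractions add up to just one. Rounding may then leave it with nothing. We prevent this by rounding each agent's share with a single offset that it keeps throughout. We then choose the offsets jointly so that no good is overloaded.

**The relaxation.** For rational $\tau\ge1$ and an integer $L\ge0$, consider the system
$$x\text{ is an allocation of load at most }\tau,\qquad\sum_{g\in G}x_{ig}\min\{u_i(g),L\}\ge L\quad\forall i\in N.\tag{P}$$
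Let $L(\tau)$ be the largest $L$ for which (P) is feasible. A solution for $L$ is also a solution for any $L'<L$, since $\min\{u,L'\}\ge(L'/L)\min\{u,L\}$. Also, $L(\tau)\le\tau u_{\max}$. Thus binary search and linear programming compute $L(\tau)$ and a solution.

The function $L(\cdot)$ is non-decreasing. An integer bundle worth at least $L$ is still worth at least $L$ after its values are truncated at $L$. Therefore
$$L(t)\ge\mathsf{OPT}(t)\qquad\text{for every integer }t\ge1.\tag{3}$$

**Phases and classes.** Put
$$\alpha=1/k,\qquad r=1+\alpha,\qquad\gamma=1+6\alpha,\qquad J=\lceil\log_rT\rceil+k-1.$$
For each *phase* $j\in\{0,\dots,J\}$, let $L_j=L(r^j)$, and let $x^j$ be a corresponding solution of (P). For agent $i$ in phase $j$, a good $g$ has

- *class $0$* if $u_i(g)\ge\alpha L_j$;
- *class $d\in[j]$* if $2^{-d}\alpha L_j\le u_i(g)<2^{1-d}\alpha L_j$;
- no class otherwise.

Set $y^j_{ig}=\alpha\gamma\, x^j_{ig}$ if $g$ has a class, and $y^j_{ig}=0$ otherwise. Let $\mu_{ijd}$ be the sum of $y^j_{ig}$ over the goods of class $d$, with $\mu_{ijd}=0$ for $d>j$.

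**Offsets.** For an *offset* $\theta\in[0,1)$, define
$$\nu_{ijd}(\theta)=\Big\lfloor\theta+\sum_{l\le j}\mu_{ild}\Big\rfloor-\Big\lfloor\theta+\sum_{l<j}\mu_{ild}\Big\rfloor .$$
This is systematic sampling (Madow, 1949). The integer $\nu_{ijd}(\theta)$ equals $\lfloor\mu_{ijd}\rfloor$ or $\lceil\mu_{ijd}\rceil$, and its mean for uniform $\theta$ is $\mu_{ijd}$. By telescoping, every interval $I$ of phases satisfies
$$\sum_{j\in I}\nu_{ijd}(\theta)\ \ge\ \Big\lfloor\sum_{j\in I}\mu_{ijd}\Big\rfloor\qquad\text{for every }\theta.\tag{4}$$

> **Algorithm 1: Anytime approximation with slowdown close to $e$**
>
> **Input:** an instance and an integer $k\ge6$
>
> 1. For $j=0,\dots,J$, compute $L_j$, $x^j$, the classes and $y^j$.
> 2. Compute offsets $\theta_1,\dots,\theta_n$ and integer allocations $A^0,\dots,A^J$ using Lemma 3.4.
> 3. Using Lemma 2.1, turn each $A^j$ into a block of matchings whose length is the load of $A^j$.
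> 4. **Return** the blocks in the order $j=0,\dots,J$.

The first lemma shows that the offsets can be coordinated at a cost independent of $n$, $m$ and $T$.

**Lemma 3.4.** *One can find in polynomial time offsets $\theta_i$ and integer allocations $A^j$ such that, for every phase $j$:*

1. *$A^j$ gives each agent $i$ exactly $\nu_{ijd}(\theta_i)$ goods of each class $d$, counted with multiplicity;*
2. *the load of $A^j$ is at most $\alpha\gamma r^j+3(j+1)^3$.*

*Proof.* If $y^j_{ig}>0$ and $g$ has class $d$ for agent $i$ in phase $j$, define
$$z^j_{ig}(\theta)=\frac{y^j_{ig}}{\mu_{ijd}}\,\nu_{ijd}(\theta),\qquad a_i(\theta)_{(j,g)}=\frac1{(j+1)^3}\cdot\frac{y^j_{ig}}{\mu_{ijd}}\big(\nu_{ijd}(\theta)-\lfloor\mu_{ijd}\rfloor\big).$$
If $y^j_{ig}=0$, set both quantities to zero.

The vector $a_i(\theta)$ is non-negative. Each of the $j+1$ classes of phase $j$ contributes at most $(j+1)^{-3}$ to its norm. Hence
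$$\|a_i(\theta)\|_1\le\sum_{j\ge0}(j+1)^{-2}<2.$$
As a function of $\theta$, the vector is piecewise constant with $O(J^2)$ rational breakpoints. Its distribution for uniform $\theta$ can therefore be listed explicitly. Moreover,
$$z^j_{ig}(\theta)-y^j_{ig}=(j+1)^3\big(a_i(\theta)-\mathbb Ea_i\big)_{(j,g)}.$$

Lemma 2.3 with $\Delta=2$ now gives offsets $\theta_i$ such that, for all $j$ and $g$,
$$\sum_{i}z^j_{ig}(\theta_i)\ \le\ \sum_iy^j_{ig}+2(j+1)^3\ \le\ \alpha\gamma r^j+2(j+1)^3 .$$
The row sums satisfy $\sum_gz^j_{ig}(\theta_i)=\sum_d\nu_{ijd}(\theta_i)\le\alpha\gamma r^j+j+1$.

For each $j$, obtain $A^j$ by applying Lemma 2.2 to the matrix $(z^j_{ig}(\theta_i))$. The first family consists of the classes within each row, and the second consists of the columns. The class totals are integers, so they and the row sums are preserved. Each column sum increases by less than one. ∎

The second lemma holds for any choice of offsets.

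**Lemma 3.5.** *In any $k$ consecutive phases $j_0,\dots,j_0+k-1$, every agent receives value at least $\alpha L_{j_0}$.*

*Proof.* We may assume $L_{j_0}>0$. Fix an agent $i$ and one of these phases $j$. Each good without a class is worth less than $2^{-j}\alpha L_j$, and row $i$ of $x^j$ sums to at most $r^j\le2^j$. Such goods therefore contribute at most $\alpha L_j$ to the agent's constraint in (P). Multiplying that constraint by $\alpha\gamma/L_j$ gives
$$\mu_{ij0}+2\alpha\sum_{d\ge1}2^{-d}\mu_{ijd}\ \ge\ \alpha\gamma(1-\alpha)\ \ge\ \alpha(1+4\alpha),$$
where the last step uses $\alpha\le1/6$.

Let $\mu_d$ and $\nu_d$ be the sums of $\mu_{ijd}$ and $\nu_{ijd}(\theta_i)$ over the $k$ phases. Since $k\alpha=1$,
$$\mu_0+2\alpha\sum_{d\ge1}2^{-d}\mu_d\ \ge\ 1+4\alpha.\tag{5}$$
In these phases $L_j\ge L_{j_0}$, so a good of class $d\ge0$ is worth at least $2^{-d}\alpha L_{j_0}$.

If $\mu_0\ge1$, then $\nu_0\ge1$ by (4), and the claim follows. Otherwise, (5) gives $\sum_{d\ge1}2^{-d}\mu_d>2$. By (4),
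$$\sum_{d\ge1}2^{-d}\nu_d\ \ge\ \sum_{d\ge1}2^{-d}(\mu_d-1)\ >\ 1,$$
and the claim follows again. ∎

*Proof of Theorem 3.3.* Fix $t\in[T]$ and let $j_0=\lceil\log_rt\rceil$, so that $t\le r^{j_0}<rt$. By (3) and Lemma 3.5, every agent has value at least $\mathsf{OPT}(t)/k$ once phase $j_0+k-1\le J$ is complete. By Lemma 3.4, the number of rounds used by then is at most
$$\sum_{j=0}^{j_0+k-1}\big(\alpha\gamma r^j+3(j+1)^3\big)\ \le\ \gamma r^{j_0+k}+3(j_0+k)^4 .$$
We have $2\le r^k\le e$ and $\gamma r\le1+8\alpha$. The first term is thus at most $e(1+8/k)t\le(e+22/k)t$. For the second term, $j_0+k\le k\log_2t+1+k\le k\log_2(4t)$.

There are $O(k\log(2T))$ phases, and all numbers have polynomial length. Each step of the algorithm therefore takes polynomial time. ∎

*Proof of Theorem 3.1.* The first assertion is Theorem 3.2. For the second, apply Theorem 3.3 with $k=K$, so that $22/k\le(c-e)/2$. Choose $C$ such that $3(k\log_2(4t))^4+1\le(c-e)t/2+C$ for all $t\ge1$. ∎

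The guarantee does not depend on $T$. By Kőnig's infinity lemma, some infinite sequence therefore satisfies it for all $t\ge1$.

### 3.3 Reaching the Full Optimum

With a larger slowdown, no value needs to be lost. This follows by combining the rounding of Bezáková and Dani (2005) with doubling.

**Proposition 3.6.** *Every instance has a sequence $S$ with $b^{4t}(S)\ge\mathsf{OPT}(t)$ for all $t\in[T]$. A sequence with $b^{8t}(S)\ge\mathsf{OPT}(t)$ for all $t\in[T]$ can be found in polynomial time.*

*Proof.* Concatenate optimal sequences for the horizons $1,2,4,\dots$. If $t\le2^j<2t$, the block for $2^j$ ends before round $4t$.

For the second claim, it suffices to reach $\mathsf{OPT}(t)$ in $2t$ rounds efficiently, for a given $t$. Let $x$ solve (P) for $\tau=t$ and $L=L(t)$. Apply Lemma 2.2 to $2x$. One family consists of the columns. The other consists of the prefixes of each row, with goods sorted by decreasing value to that agent. The result has load at most $2t$. Each prefix loses less than one good, so summation by parts shows that each agent loses at most $L$ in truncated value. It keeps at least $2L-L\ge\mathsf{OPT}(t)$. ∎

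## 4 Exact Anytime Optimality

We now allow neither slowdown nor approximation, and consider two decision problems.

> **ANYTIME**
>
> **Input:** An instance $(N,G,T,\{u_i\}_{i\in N})$.
>
> **Question:** Is some sequence anytime optimal up to $T$?

> **ANYTIME-FOREVER**
>
> **Input:** Agents, goods and valuations.
>
> **Question:** Is there an infinite sequence $S$ with $b^t(S)=\mathsf{OPT}(t)$ for all $t\ge1$?

**Theorem 4.1.** *ANYTIME is PSPACE-complete, and ANYTIME-FOREVER is EXPSPACE-complete. Both statements hold even if all values lie in $\{0,\dots,10\}$.*

The surpluses $v_i^t(S)-\mathsf{OPT}(t)$ act as counters that must remain non-negative. We show that one fixed valuation matrix can force these counters to execute a program.

A *counter graph* is a finite directed graph whose nodes are *odd* or *even*, with every arc joining nodes of different parity. It has an odd start node $q_1$. Each even node is labelled $\mathrm{inc}\ z$ or $\mathrm{dec}\ z$ for some counter $z$. A *run* is a walk $q_1,q_2,\dots$ in which no prefix contains more decrements than increments of any counter. We assume that there is a run with three nodes, which can be arranged by starting with an increment of a dummy counter.

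**Lemma 4.2.** *From a counter graph one can construct, in polynomial time, linearly many agents and goods with values in $\{0,\dots,10\}$ such that, for every $T\ge5$:*

1. *if there is a run with $T$ nodes, then some sequence is anytime optimal up to $T$;*
2. *if some sequence is anytime optimal up to $T$, then there is a run with at least $T-3$ nodes.*

The lemma also shows that the first unavoidable failure can come extremely late. Let $F_0(z)=z+1$, and let $F_j(z)$ be the result of applying $F_{j-1}$ to $z$ a total of $z$ times. The function $j\mapsto F_j(2)$ has Ackermannian growth.

**Corollary 4.3.** *For every $j\ge1$, there are valuations with $O(j)$ agents and goods, and values in $\{0,\dots,10\}$, for which anytime optimality can be maintained for $F_j(2)$ rounds but not forever.*

The proofs are in Appendix B.

## 5 Special Cases

We finally consider *bi-valued* utilities, where all values $u_i(g)$ lie in one two-element set. This includes binary valuations. The proof uses cumulative rounding, which Gölz et al. (2022) applied to apportionment.

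**Theorem 5.1.** *Every instance with bi-valued utilities has an anytime optimal sequence. It can be found in time polynomial in $T$ and the input size.*

*Proof.* Each agent receives exactly $t$ goods in $t$ rounds. A common affine transformation therefore reduces the problem to values in $\{0,1\}$.

Let $x$ maximize $\lambda=\min_i\sum_gx_{ig}u_i(g)$ over allocations of load at most $1$. We may assume that $x_{ig}=0$ whenever $u_i(g)=0$. Since $\mathsf{OPT}(t)$ is an integer and at most $\lambda t$, we have $\mathsf{OPT}(t)\le\lfloor\lambda t\rfloor$.

Apply Lemma 2.2 to the vector with entry $x_{ig}$ in coordinate $(i,g,s)$ for each $s\in[T]$. The first family consists of the sets $\{i\}\times G\times\{s\}$ and $\{i\}\times G\times[t]$. The second consists of the sets $N\times\{g\}\times\{s\}$. In the rounded vector, each round is a partial matching. Every agent receives at least $\lfloor\lambda t\rfloor$ goods of value $1$ by round $t$. Complete the matchings arbitrarily. ∎

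It matters that the two values are common to all agents. By Theorem 3.2, if each agent has its own pair of values, no slowdown below $e$ gives even a finite approximation.

## 6 Conclusion

We showed that the slowdown needed for constant-factor anytime fairness has threshold $e$, and that every larger slowdown is attainable in polynomial time. We also determined the complexity of exact anytime optimality for finite and infinite horizons.

Several questions remain. Our approximation factor grows as the slowdown approaches $e$, and we have not shown that this is necessary. The threshold for reaching the full value $\mathsf{OPT}(t)$ lies between $e$ and $4$, and we do not know where. We also do not know whether slowdown exactly $e$ is sufficient, or whether Theorem 4.1 holds for ternary valuations.

# Appendix

## A Omitted Proof in Section 2

*Proof of Lemma 2.3.* Let $a_{io}$ be the possible values of $a_i$, and initialize variables $\pi_{io}$ to their probabilities. We maintain $\pi\ge0$ and $\sum_o\pi_{io}=1$ for each $i$. Let $F$ be the set of pairs $(i,o)$ with $0<\pi_{io}<1$. Variables outside $F$ are never changed again. Initially, all coordinates of the vectors are *active*.

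While $F\ne\emptyset$, first deactivate every coordinate $\rho$ with
$$\sum_{(i,o)\in F}(a_{io})_\rho(1-\pi_{io})\le\Delta .$$
Put $\sigma=\sum_F(1-\pi_{io})>0$. The left-hand sides above sum to at most $\Delta\sigma$ over all coordinates, so fewer than $\sigma$ coordinates remain active. Exactly $\sum_F\pi_{io}=|F|-\sigma$ agents have a variable in $F$.

Preserving these agents' sums and the active coordinates of $\sum\pi_{io}a_{io}$ thus imposes fewer than $|F|$ linear equations. Move along a nonzero direction that satisfies them until another variable reaches $0$ or $1$, and repeat.

At the end, each agent has exactly one variable equal to $1$. A coordinate of $\sum\pi_{io}a_{io}$ is unchanged while it is active. By the deactivation rule, it increases by at most $\Delta$ afterwards. ∎

## B Omitted Proofs in Section 4

### B.1 Proof of Lemma 4.2

Adding a constant to all values does not affect anytime optimality. We therefore use values in $\{-5,\dots,5\}$. **Every value not specified below is $-5$.** An agent's *total* is its cumulative value. A *private* good is a fresh good with no other role.

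**Construction.** There are goods $x_q$ and $y_q$ for each node $q$, a good $d_z$ for each counter $z$, and two goods $y_*$ and $f_*$. Let $f_q=d_z$ if $q$ is labelled $\mathrm{dec}\ z$, and let $f_q$ be private otherwise.

- Each node $q$ is an agent. It values $x_q$ at $0$, $f_q$ at $-3$, and $y_p$ at $3$ for every arc $(p,q)$. The start node also values $y_*$ at $3$.
- Each counter $z$ is an agent. It values $d_z$ at $0$, and $x_q$ at $5$ for every $q$ labelled $\mathrm{inc}\ z$.

For sets $O,E$ of goods, a *guard* $(O,E)$ consists of two agents $a,a'$ and a fresh good $h$. Agent $a$ values $h$ at $1$ and the goods in $O$ at $-1$. Agent $a'$ values $h$ at $3$ and the goods in $E$ at $-3$. A *weak guard* uses $\pm2$ in place of $\pm3$.

A guard behaves *regularly* in an odd round if $a'$ takes $h$ and $a$ takes a good from $O$. It behaves regularly in an even round if $a$ takes $h$ and $a'$ takes a good from $E$. We add the following guards.

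| Guard | $O$ (odd rounds) | $E$ (even rounds) |
|---|---|---|
| of an odd node $q$ | $\{y_q\}$ | $\{y_q,x_q\}$ |
| of an even node $q$ | $\{y_q,x_q\}$ | $\{y_q\}$ |
| the *driver* | $\{x_q:q\text{ odd}\}$ | a private good |
| the *start guard* | $\{f_*\}$ | $\{y_*\}$ |
| the only weak guard | $\{y_*,f_*\}$ | a private good |

Finally, we add one spare good per agent.

Define $\beta(1)=-2$, $\beta(t)=0$ for even $t$, and $\beta(t)=-1$ for odd $t\ge3$.

**From a run to a sequence.** Given a run $q_1,q_2,\dots$, define round $t$ as follows.

- Node $q_t$ takes $y_*$ if $t=1$, and $y_{q_{t-1}}$ otherwise. For $t\ge2$, node $q_{t-1}$ takes $f_{q_{t-1}}$ and its guard takes $x_{q_{t-1}}$.
- Every other node $q$ takes $x_q$. Every other guard of a node $q$ takes $y_q$.
- Counter $z$ takes $x_{q_t}$ if $q_t$ is labelled $\mathrm{inc}\ z$. It takes a spare good if $q_{t-1}$ is labelled $\mathrm{dec}\ z$. Otherwise it takes $d_z$.
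- All guards behave regularly, with the driver taking $x_{q_t}$ in odd rounds. The only exception is the weak guard in rounds 1 and 2. Its agents $(a,a')$ take $h$ and the private good in round 1, and then $f_*$ and $h$ in round 2.

No good is used twice in a round. After round $t$, node $q_t$ has total $3$ and all other nodes have total $0$. The counters have non-negative totals because the walk is a run. The smallest total of a guard agent is $\beta(t)$. Hence $b^t=\beta(t)$.

**The optimum is $\beta$.** The run with three nodes gives $\mathsf{OPT}(t)\ge\beta(t)$ for $t\le3$. Appending copies of its first two rounds gives this inequality for all $t$.

In any guard, one of the two agents receives $h$ at most $\lfloor t/2\rfloor$ times in $t$ rounds. Its total is at most $0$ for even $t$ and at most $-1$ for odd $t$. Thus $\mathsf{OPT}(t)=\beta(t)$ for $t\ge2$.

For $t=1$, suppose that a matching gives everyone at least $-1$. Then all guards, including the weak one, behave regularly. So guards hold $f_*$, $y_*$, and $y_q$ for every odd $q$. The driver holds $x_q$ for some odd $q$, so this node must hold $y_p$ for an even predecessor $p$. The guard of $p$ then holds $x_p$. No good worth at least $-1$ is left for $p$, a contradiction.

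Hence $\mathsf{OPT}=\beta$, which proves part 1.

**From a sequence to a run.** Suppose that $b^t(S)=\beta(t)$ for all $t\in[T]$.

*Guards are regular.* Consider a guard, other than the weak one, whose agents have total $0$ before an odd round. In that round, $a'$ must take $h$, and so $a$ must take a good from $O$. In the next round, $a$ must take $h$ to return to $0$, and so $a'$ must take a good from $E$. Both totals are then $0$ again. By induction, the guard is regular in every round.

Each agent of the weak guard must take $h$ exactly once in the first two rounds. Both totals are therefore $0$ after round 2. From round 3 on we have $\beta\ge-1$, and the same induction applies. In particular, a guard holds $y_*$ in every round $t\ge2$.

*There is at most one token.* Say that a node *gains* in a round if it receives $3$, and *pays* if it receives $-3$. It *holds a token* if its total is $3$. We show by induction that all node totals are $0$ or $3$, and that at most one node holds a token.

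Assume this holds before round $t$. No node can receive $-5$, since its total would fall below $\beta(t)$. For the same reason, only a token holder can pay. Every node $q$ that does not receive $x_q$ therefore gains or pays.

Suppose that a node gains by taking $y_p$ for some node $p$. By regularity, $p$ and $t$ have different parities, and the guard of $p$ holds $x_p$. The predecessors of $p$ have the parity of $t$, so their $y$-goods are held by their guards. If $p$ is the start node, then $t$ is even and $y_*$ is held as well. Hence $p$ cannot gain, and it pays.

Apart from a gain through $y_*$ in round 1, every gain thus moves the existing token along an arc. This completes the induction. A token that does not move either stays or disappears.

*The token keeps moving.* In each odd round, the driver displaces an odd node, which must gain or pay. In round 1 nobody can pay, so the start node gains the token.

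Let $s\le T-3$ be even, and suppose that an odd node holds the token before round $s$. Suppose that the token does not move in round $s$. Then no even node holds it, so nobody gains in round $s+1$. The displaced node must pay, and the token disappears. In round $s+3$, the displaced node can neither gain nor pay, a contradiction.

So the token moves to an even node in round $s$. The odd node displaced in round $s+1$ cannot pay, so the token moves again. It therefore traces a walk $q_1,\dots,q_\ell$, entering $q_t$ in round $t$, with $\ell$ odd and $T-3\le\ell\le T$.

*The walk is a run.* Consider a round $t\le\ell$. Counter $z$ receives $5$ only by taking $x_q$ for a node $q$ labelled $\mathrm{inc}\ z$. That node then gains or pays. If it paid, it would be $q_{t-1}$, and its guard would hold $x_q$. Hence $q=q_t$.

If $q_{t-1}$ is labelled $\mathrm{dec}\ z$, it holds $d_z$ in round $t$. Since $q_t$ is then odd and has no label, counter $z$ receives $-5$.

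After each odd round $t\le\ell$, the total of $z$ is therefore at most five times the number of its increments minus decrements in $q_1,\dots,q_t$. This total is at least $-2$, so the difference is non-negative. A prefix of even length has the same difference as the next prefix. The walk is thus a run, which proves part 2. ∎

### B.2 Proof of Theorem 4.1

**Hardness of ANYTIME.** Take a deterministic polynomial-space machine and an input. Modify the machine so that it loops forever upon acceptance and halts upon rejection. We simulate it by a counter graph of polynomial size.

There is one counter for each pair of a cell and a symbol. It equals $1$ if the cell contains that symbol and $0$ otherwise. Initial increments write the tape. The nodes record the state and the head position. A step guesses the scanned symbol, decrements its counter, and increments the counter of the symbol written. A wrong guess cannot be part of a run.

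If the machine accepts, there is an infinite run. Otherwise, all runs have fewer than $B$ nodes, for an efficiently computable $B\ge2$ of polynomial bit length. Apply Lemma 4.2 with $T=B+3$.

**Hardness of ANYTIME-FOREVER.** Counter graphs are vector addition systems with states (VASS) with unit updates and zero initial counters. Deciding whether such a system has an infinite run is EXPSPACE-hard, by the construction of Lipton (1976); see also Esparza (1998). By Lemma 4.2 and Kőnig's infinity lemma, an infinite run exists if and only if an infinite anytime optimal sequence does.

**Membership of ANYTIME.** By Lemma 2.1, we can compute $\mathsf{OPT}(t)$ by enumerating the integer allocations of load at most $t$. This takes space polynomial in the input size and $\log t$. Guess the matchings one at a time, store only $t$ and the agents' totals, and compare with $\mathsf{OPT}(t)$ after each round. Savitch's theorem gives membership in PSPACE.

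**Membership of ANYTIME-FOREVER.** Let $\lambda$ be the maximum of $\min_i\sum_gx_{ig}u_i(g)$ over allocations of load at most $1$. Let $P$ be a common denominator, of polynomial bit length, of an optimal solution. Then $\mathsf{OPT}(P)=\lambda P$, and $\delta(t)=\lambda t-\mathsf{OPT}(t)$ is non-negative. Concatenating sequences shows that $\delta(t+P)\le\delta(t)$.

For each $\rho\in[P]$, the minimum of $\delta$ over $t=\rho,\rho+P,\rho+2P,\dots$ is the optimum of an integer program of polynomial size. It minimizes $\lambda(\rho+Pj)-w$ over integers $j\ge0$ and $w$, and integer allocations of load at most $\rho+Pj$ that give every agent at least $w$. A feasible integer program with a finite optimum has an optimal solution of polynomial bit length (Schrijver, 1986, Chapter 17).

Hence there is an explicit bound $t_0$ of polynomial bit length such that $\delta(t+P)=\delta(t)$ for all $t\ge t_0$. The increments $\mathsf{OPT}(t+1)-\mathsf{OPT}(t)$ have period $P$ from $t_0$ on.

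Construct a VASS with states $0,\dots,t_0+P-1$, where the successor of the last state is $t_0$. It has one counter per agent and starts in state $0$ with all counters zero. For each state $t$ and matching $M$, a transition to the successor of $t$ adds
$$u_i(M(i))-\big(\mathsf{OPT}(t+1)-\mathsf{OPT}(t)\big)$$
to counter $i$, where $\mathsf{OPT}(0)=0$. Runs of this system, which must keep all counters non-negative, are exactly the anytime optimal sequences. Add one more counter that every transition increments. An infinite run then exists if and only if infinitely many configurations are reachable.

Rosier and Yen (1986), refining Rackoff (1978), showed that the latter property can be decided in nondeterministic space $2^{O(d\log d)}(\ell+\log Q)$ for a VASS with $d$ counters, $Q$ states and $\ell$-bit entries. Our system can be written down in exponential space, and $d$, $\ell$ and $\log Q$ are polynomial. Savitch's theorem gives membership in EXPSPACE. ∎

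### B.3 Proof of Corollary 4.3

We use a standard construction in the style of Mayr and Meyer (1981). Let $\Pi_0$ be $\mathrm{inc}\ z$, and let $\Pi_j$ be
$$\mathbf{loop}(\mathrm{dec}\ z;\ \mathrm{inc}\ z_j;\ \mathrm{inc}\ z_j');\quad\mathbf{loop}(\mathrm{dec}\ z_j';\ \mathrm{inc}\ z);\quad\mathbf{loop}(\mathrm{dec}\ z_j;\ \Pi_{j-1}),$$
where each loop may be left before any iteration. Each loop body lowers a counter that it never raises, so all runs are finite. Running every loop as long as possible turns $z$ into $F_j(z)$.

The program $\mathrm{inc}\ z;\ \mathrm{inc}\ z;\ \Pi_j$ is a counter graph of size $O(j)$, with jumps represented by increments of a dummy counter. It has a run with at least $\max\{5,F_j(2)\}$ nodes. By Kőnig's infinity lemma, the lengths of its runs are bounded. Lemma 4.2 completes the proof. ∎
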